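# Fermionic partial tomography at fixed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many single-copy measurements are needed to estimate every element of the $k$-body reduced density matrix ($k$-RDM) of $\eta$ fermions in $n$ modes, when the additive precision $\varepsilon<1/2$ is held fixed. The best known protocols use on the order of $\eta^k\log n$ copies, and this exponent is optimal once $\varepsilon$ is small enough in terms of $k$. We prove that $(2k)^{O(1)}\,\eta^{\min\{k,\lfloor\log_4(1/\varepsilon)\rfloor\}}\log n$ copies suffice, where the implied constant depends only on $\varepsilon$. No adaptive single-copy protocol has a smaller exponent of $\eta$, provided that $3k\le\eta\le n/2$ and $\varepsilon$ is not a power of $1/4$. The exponent therefore stops growing with $k$, and the RDMs of all orders can be estimated together from polynomially many copies. Our protocol measures occupation numbers and then uses the outcomes to bias a random fermionic Gaussian Clifford measurement. This adaptive step is essential: for $\eta\le n/2$, nonadaptive protocols need $\Omega(\eta^k)$ copies at fixed $k$, and exponentially many at $k=\lfloor\eta/100\rfloor$. Our bounds concern the number of copies only, as the classical computation between the two rounds is not efficient.

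*Introduction.*—Much of what a quantum simulation of interacting fermions produces is read out through reduced density matrices. Variational energies are functionals of the 2-RDM [1], and subspace expansions call for the 3- and 4-RDM [2]. The way in which the measurement cost grows with the order $k$ thus limits which of these methods can be used.

Protocols that measure one copy at a time fall into two groups. The first ignores particle number. It includes deterministic schedules [3], joint measurements [4], and the classical shadows [5] built from fermionic Gaussian unitaries by Zhao, Rubin, and Miyake [6] (see also Ref. [7]), which use $O[\binom nk k^{3/2}\varepsilon^{-2}\log n]$ copies. The second group exploits a fixed particle number $\eta$, following Low [8]. Its strongest guarantee is that of Koizumi *et al.* [9], who obtain $O(\eta^k\varepsilon^{-2}\log n)$ copies for fixed $k$.

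Both scalings are regarded as optimal, but the supporting arguments leave a gap. The counting argument of Ref. [6] and the lower bound of King *et al.* [10] concern products of Majorana operators, which are normalized differently from RDM elements. The $\Omega(\eta^k/\varepsilon^2)$ bound of Ref. [9] does concern RDM elements, but holds for $\varepsilon$ below a constant $\varepsilon_k$ that depends on $k$. None of these results says whether, at a given precision, each RDM is harder to estimate than the one before.

In this Letter, we show that the exponent of $\eta$ increases with $k$ only up to $k=\lfloor\log_4(1/\varepsilon)\rfloor$. In particular, the threshold for the $\eta^k$ law is exactly $\varepsilon_k=4^{-k}$. Our protocol first rules out most elements and then measures the rest. This plan is borrowed from Refs. [10,11], where the first step requires Bell measurements on two copies. Here it requires only occupation numbers, because of a structure theorem for the coherences that a distribution of occupation numbers can support.

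*Fermionic RDMs.*—Let $\rho$ be a state of $n\ge2$ modes with known particle number $\eta$. For sets of modes $P=\{p_1<\dots<p_k\}$ and $Q=\{q_1<\dots<q_k\}$, write

$$
O_{P,Q}:=a_{p_1}^\dagger\cdots a_{p_k}^\dagger a_{q_k}\cdots a_{q_1},\qquad D^P_Q:=\operatorname{tr}(O_{P,Q}\,\rho). \tag{1}
$$

A protocol *estimates the $k$-RDM to error $\varepsilon$* if, for every such $\rho$, it returns all the $D^P_Q$ to within $\varepsilon$ with probability at least $2/3$. A single-copy protocol may apply an arbitrary measurement to each copy. It is *nonadaptive* if the measurements are chosen, possibly at random, before any outcome is seen.

The Majorana operators are $\gamma_{2u}=a_u+a_u^\dagger$ and $\gamma_{2u+1}=-i(a_u-a_u^\dagger)$, with Hermitian products $\Gamma_{\boldsymbol\mu}=(-i)^k\gamma_{\mu_1}\cdots\gamma_{\mu_{2k}}$. The Gaussian Clifford circuits of Ref. [6] permute the $\gamma_\mu$. Followed by a readout of occupation numbers, they can measure the $n$ commuting operators $i\gamma_\mu\gamma_\nu$ along any perfect matching of the Majorana indices. We call this a *Majorana matching measurement*, and our protocols use nothing else.

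*Limits of the usual lower bound.*—Single-copy lower bounds are typically proved by hiding one observable in the maximally mixed state [12]. For disjoint $P$ and $Q$, this gives states proportional to $\mathbb 1\pm(O_{P,Q}+O_{P,Q}^\dagger)$, in which $D^P_Q=\pm4^{-k}$. If $\varepsilon>4^{-k}$, then zero is an acceptable estimate and nothing has been hidden.

Larger elements do occur. A superposition of "$P$ filled, $Q$ empty" with the reverse has $|D^P_Q|=1/2$ for any $k$. In that state, however, the occupations of the $2k$ modes are perfectly correlated, which reveals where the element is. The question is whether a more elaborate state can conceal a large element among many decoys.

*Screening with occupation numbers.*—Let $p(x)=\langle x|\rho|x\rangle$ be the distribution of the occupation string $x\in\{0,1\}^n$. The operator $O_{P,Q}$ shifts this string by the *transition* $\sigma=1_P-1_Q$, whose support is $S=P\triangle Q$. Since $|\langle y|\rho|x\rangle|\le\sqrt{p(x)p(y)}$,

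$$
|D^P_Q|\le B_p(\sigma):=\sum_{x-y=\sigma}\sqrt{p(x)p(y)}. \tag{2}
$$

The same positivity constraint is used to discard density-matrix entries in threshold tomography [13]. Call $\sigma$ *$\beta$-heavy* for $p$ if $B_p(\sigma)\ge\beta$. Only elements with $\varepsilon$-heavy transitions need to be measured.

For uniform $p$, one has $B_p(\sigma)=2^{-|S|}$, so each mode that moves costs a factor of $1/2$. In a correlated state, a whole block of modes can move for that price. Theorem 8 of the Supplemental Material (SM) shows that this is essentially the only possibility. For any $p$ and any $\beta>2^{-t}$, there is a random partition of the modes under which each $\beta$-heavy transition moves fewer than $t$ whole blocks, with probability at least $1/\mathrm{poly}(k)$.

This structure suggests a measurement. We pair up modes inside each block, which leaves at most one mode per block, and we pair the leftover modes at random. A transition that moves at most $2m+1$ blocks needs at most $m$ of the random pairs to be right, however large $k$ is. We arrive at our main result.

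**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and let $m=\lfloor\log_4(1/\varepsilon)\rfloor$. There is a constant $c_\varepsilon$ such that, for all $1\le k\le\eta\le n$, the RDMs of all orders up to $k$ can be estimated together to error $\varepsilon$ from*

$$
M\le(2k)^{c_\varepsilon}\,\eta^{\min\{k,m\}}\log n \tag{3}
$$

*copies. The protocol uses one round of occupation-number measurements and one round of Majorana matching measurements.*

*Conversely, let $3k\le\eta\le n/2$. For each $1\le j\le k$ with $\varepsilon<4^{-j}$, every adaptive single-copy protocol that estimates the $k$-RDM to error $\varepsilon$ uses*

$$
M\ge\frac{1-4^j\varepsilon}{72}\left(\frac{\eta-k}{ej}\right)^j \tag{4}
$$

*copies. Hence the exponent of $\eta$ in Eq. (3) is optimal in this range whenever $\varepsilon$ is not a power of $1/4$.*

The upper bound is proved in Secs. B and C of the SM, and the lower bound in Sec. D. Table I lists the exponents for small $k$.

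| Precision | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $1/4<\varepsilon<1/2$ | 0 | 0 | 0 | 0 |
| $1/16<\varepsilon<1/4$ | 1 | 1 | 1 | 1 |
| $1/64<\varepsilon<1/16$ | 1 | 2 | 2 | 2 |
| $1/256<\varepsilon<1/64$ | 1 | 2 | 3 | 3 |
| $\varepsilon<1/256$ | 1 | 2 | 3 | 4 |
| Nonadaptive, any $\varepsilon<1/2$ | 1 | 2 | 3 | 4 |

TABLE I. The optimal single-copy exponent of $\eta$, for fixed $k$ and $\varepsilon$ and for $\eta\le n/2$, ignoring a factor of $\log n$. The last row combines Theorem 3 with the upper bound of Ref. [9].

*Extension to all orders.*—Setting $k=\eta$ in Eq. (3) already gives a polynomial bound for the whole hierarchy of RDMs, although it can have exponentially many elements. However, our constant $c_\varepsilon$ is very large, and it diverges as $\varepsilon$ decreases to a power of $1/4$. Counting the heavy transitions and measuring them one at a time gives explicit exponents.

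**Theorem 2.** *For fixed $\varepsilon\in(0,1/2)$ and all $1\le k\le\eta\le n$, two rounds of the same measurements estimate the RDMs of all orders up to $k$ to error $\varepsilon$ from*

$$
M=O_\varepsilon\!\left(\eta^{\lfloor\log_2(1/\varepsilon)\rfloor}\,k\log n\right) \tag{5}
$$

*copies. Uniformly in $\varepsilon$, it suffices to take $M=O[(9\eta/\varepsilon^2)^{\log_{5/4}(2/\varepsilon)}\varepsilon^{-2}k\log n]$.*

The proof is in Sec. C of the SM.

*Necessity of adaptivity.*—Classical shadows draw each measurement from a fixed ensemble. No such ensemble, Gaussian or otherwise, can reproduce these savings.

**Theorem 3.** *Let $\varepsilon<1/2$ and $3k\le\eta\le n/2$. Every nonadaptive single-copy protocol that estimates the $k$-RDM to error $\varepsilon$ uses*

$$
M\ge\frac{1-2\varepsilon}{18}\left(\frac{\eta-k}{16ek}\right)^k \tag{6}
$$

*copies.*

We prove this in Sec. D of the SM. At half filling with $k=\lfloor\eta/100\rfloor$ and fixed $\varepsilon$, Eq. (6) is $2^{\Omega(n)}$, whereas Eq. (5) is polynomial in $n$.

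*Conclusions.*—For RDM elements at fixed precision, the exponent of single-copy tomography saturates at $\lfloor\log_4(1/\varepsilon)\rfloor$. The optimal exponent is attained by the circuits of Ref. [6], once their distribution is allowed to depend on a first round of occupation numbers. This is consistent with the lower bounds for Majorana products, since passing from RDM elements to $\operatorname{tr}(\Gamma_{\boldsymbol\mu}\rho)$ can amplify errors by a factor exponential in $k$.

Our guarantees are entrywise and refer to a fixed orbital basis. They do not by themselves lower the cost of an energy that sums many small elements. Three questions remain open: whether the second-round distribution can be computed efficiently, what happens at the thresholds $\varepsilon=4^{-j}$, and whether $(2k)^{c_\varepsilon}$ in Eq. (3) can be reduced to $O_\varepsilon(k)$.

---

## Supplemental Material

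## A. Additional notation

We extend the definition of $B_p(\sigma)$, and of heaviness, to every distribution $p$ on $\{0,1\}^n$ and every $\sigma\in\{0,\pm1\}^n$. The support of $\sigma$ is always denoted by $S$. Entropy $H$, mutual information $I$, and relative entropy $\mathrm{KL}$ are in nats, and $d_{\rm TV}$ is total variation distance. We use the standard inequalities $\|\sqrt p-\sqrt q\|_2^2\le2d_{\rm TV}(p,q)$ and $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$.

The function $p\mapsto B_p(\sigma)$ is concave, and it satisfies

$$
|B_p(\sigma)-B_q(\sigma)|\le\|\sqrt p-\sqrt q\|_2. \tag{A1}
$$

This is trivial for $\sigma=0$, where $B_p=1$. Otherwise the pairs $\{x,y\}$ with $x-y=\sigma$ are disjoint, so their adjacency matrix $F$ has norm 1. The left side of Eq. (A1) equals $\frac12|\langle\sqrt p-\sqrt q,F(\sqrt p+\sqrt q)\rangle|$, and the bound follows.

If $u\in S$, then Cauchy–Schwarz gives $B_p(\sigma)^2\le\Pr_p[x_u=1]$. Thus every $\beta$-heavy $\sigma$ is supported in

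$$
W_p:=\{u:\Pr\nolimits_p[x_u=1]\ge\beta^2\}, \tag{A2}
$$

and $|W_p|\le\eta/\beta^2$ when $p$ is supported on $\eta$-particle strings.

Finally, for random modes $u,v$, let $g(v|u):=\max_\phi\Pr[v=\phi(u)]$ be the probability of guessing $v$ from $u$.

## B. The structure of heavy transitions

Throughout this section, $p$ is an arbitrary distribution on $\{0,1\}^n$, $\beta\in(0,1)$, and "heavy" means $\beta$-heavy for $p$. In Sec. B 1 we count heavy vectors and show that a random heavy support can be conditioned to have a fixed core. In Sec. B 2 we show that a heavy support cannot contain many modes that vary separately. Section B 3 combines the two facts into the block structure.

### 1. Counting and cores

We predict the entries of a heavy vector one at a time and bound the number of mistakes, in the manner of Littlestone [14]. The passage from mistake bounds to cores is related to the sunflower theorem of Ref. [15].

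For a pair $\pi=(p_1,p_2)$ of distributions, let $B_\pi(\sigma)=\sum_{x-y=\sigma}\sqrt{p_1(x)p_2(y)}$. This is at most 1 by Cauchy–Schwarz.

**Lemma 4.** *For each pair $\pi$ and mode $u$, there are factors $f_c\in[0,1]$ and pairs $\pi^c$, indexed by $c\in\{0,\pm1\}$, such that*

$$
B_\pi(\sigma)=f_c\,B_{\pi^c}(\sigma)\quad\text{whenever }\sigma_u=c. \tag{B1}
$$

*At most one factor exceeds $4/5$. If one factor is at least $1-\xi$, where $0<\xi\le1/16$, then the other two are at most $1/2+\sqrt\xi$.*

*Proof.* For $b\in\{0,1\}$, let $\alpha_b=\Pr_{p_1}[x_u=b]$ and $\alpha'_b=\Pr_{p_2}[y_u=b]$. Put $f_c=\sum_{b-b'=c}\sqrt{\alpha_b\alpha'_{b'}}$. If $f_c=0$, both sides of Eq. (B1) vanish for any choice of $\pi^c$. Otherwise, omitting terms of zero weight, define the distributions

$$
p_1^c=\sum_{b-b'=c}\frac{\sqrt{\alpha_b\alpha'_{b'}}}{f_c}\,p_1(\,\cdot\mid x_u=b),\qquad
p_2^c=\sum_{b-b'=c}\frac{\sqrt{\alpha_b\alpha'_{b'}}}{f_c}\,p_2(\,\cdot\mid y_u=b').
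$$

Then $p_1^c(x)p_2^c(y)=p_1(x)p_2(y)/f_c^2$ whenever $x_u-y_u=c$, which gives Eq. (B1).

Write $\alpha_1=\sin^2\theta$ and $\alpha_1'=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. Then $f_0=\cos(\theta-\theta')$ and $f_1\pm f_{-1}=\sin(\theta\pm\theta')$. Hence

$$
f_1+f_{-1}\le1,\qquad f_0^2+(f_1-f_{-1})^2=1,\qquad f_{\pm1}\le\tfrac12\Big(1+\sqrt{1-f_0^2}\Big).
$$

By the first relation, $f_1$ and $f_{-1}$ cannot both exceed $4/5$. By the third, $f_0>4/5$ implies $f_{\pm1}<4/5$, and $f_0\ge1-\xi$ implies $f_{\pm1}\le1/2+\sqrt\xi$. If $f_1\ge1-\xi$, then $f_{-1}\le\xi$ and $f_0^2\le1-(1-2\xi)^2\le1/4$. The case $f_{-1}\ge1-\xi$ is symmetric. ∎

Starting from $\pi=(p,p)$, we may query entries of $\sigma$ in any order, replacing $\pi$ by $\pi^c$ after the answer $c$. The *default* answer to a query is the one with the largest factor, with ties broken by a fixed rule. For heavy $\sigma$, Eq. (B1) shows that the factors of its answers have product at least $\beta$. It therefore gives at most

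$$
d:=\lfloor\log_{5/4}(1/\beta)\rfloor \tag{B2}
$$

nondefault answers.

**Lemma 5.** *The heavy vectors have at most $(2|W|+1)^d$ distinct restrictions to any set $W$ of modes. If $\beta>2^{-L-1}$ for an integer $L\ge0$, they also have at most $O_{\beta,L}[(2|W|+1)^L]$ restrictions.*

*Proof.* Query the modes of $W$ in increasing order. The restriction is determined by the positions of its nondefault answers, together with one of two values for each. This gives the first bound.

For the second, choose $\xi\le1/16$ with $(1/2+\sqrt\xi)^{L+1}<\beta$. Call a query *ambiguous* if all three factors are below $1-\xi$. This property depends only on earlier answers. A heavy vector meets at most $\xi^{-1}\ln(1/\beta)$ ambiguous queries, and it gives at most $L$ nondefault answers to the others. Recording both kinds of answer leaves at most $3^{\xi^{-1}\ln(1/\beta)}(2|W|+1)^L$ possibilities. ∎

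**Lemma 6.** *Let $\sigma$ be a random heavy vector with $|S|\le r$, and let $0<\omega\le1/2$. There are an event of probability at least $(\omega/2)^d$ and a fixed set $C$ with $|C|\le2r$ such that, conditioned on the event, $\Pr[v\in S\triangle C]\le\omega$ for every mode $v$.*

We call $C$ a *core*.

*Proof.* Suppose that some mode would receive a nondefault answer with probability greater than $\omega$. Query it, condition on a nondefault answer of probability greater than $\omega/2$, and update $\pi$. By Eq. (B2), this can be repeated at most $d$ times. When it stops, let $C$ be the set of modes with nonzero default answer. Then $v\in S\triangle C$ forces a nondefault answer at $v$, which has probability at most $\omega$. Moreover $(1-\omega)|C|\le\mathbb E|S|\le r$. ∎

### 2. A factor of one half for each separate mode

The next lemma is the source of the thresholds in Theorem 1. Its proof adapts the pinning argument [16,17], in which conditioning on a few variables removes correlations among the others.

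**Lemma 7.** *Let $t\ge2$ be an integer with $\beta>2^{-t}$. There is a constant $c_0=c_0(t,\beta)>0$ with the following property. Let $\sigma$ be a random heavy vector with $|S|\le r$, where $r\ge2$, and let $u_1,\dots,u_t\in S$ be functions of $\sigma$. Then, for some $i\ne j$, both $g(u_i|u_j)$ and $g(u_j|u_i)$ are at least $r^{-c_0}$.*

*Proof.* Set

$$
\delta=\beta-2^{-t},\qquad\tau=\frac{\delta^2}{9t},\qquad J=\Big\lceil\frac{2t}\tau\Big\rceil,\qquad\omega=\frac{\delta}{3rtJ^J},
$$

and choose $c_0$ so that $\omega^{t^2}\ge r^{-c_0}$ for all $r\ge2$.

*Step 1: conditioning.* Whenever $g(u_j|u_i)>\omega$ but $u_j$ is not almost surely a function of $u_i$, condition on the best guess being correct. Functional dependence survives further conditioning, so this happens at most $t^2$ times. The remaining event has probability at least $\omega^{t^2}$. If two of the modes are now functions of each other, the lemma follows.

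We assume otherwise and derive a contradiction, working with the conditioned law. Let $K_i$ be the set of $j$ for which $u_j$ is a function of $u_i$. The relation $j\in K_i$ is now a partial order, so we may renumber the modes so that $i\in K_i\subseteq\{1,\dots,i\}$. By construction, $g(u_j|u_i)\le\omega$ for $j\notin K_i$.

*Step 2: pinning.* Let $T$ be a random set of modes, jointly distributed with $\sigma$. Independently draw $X\sim p$, and put $Y_j=X_{u_j}$. All entropies below are taken over $X$, with $\sigma$ and the random sets held fixed, and $\mathbb E$ averages over the latter. Define

$$
\Phi(T)=\mathbb E\,H(Y|X_T),\qquad I_i(T)=\mathbb E\,I(Y_{K_i};Y_{K_i^c}|X_T),\qquad z(T)=\mathbb E\max_v\Pr[v\in T\mid\sigma].
$$

We claim that some $T$ has $I_i(T)\le\tau$ for all $i$ and $z(T)\le\delta/(3r)$.

Start from $T=\varnothing$. Suppose that $I_i(T)>\tau$, and write $K=K_i$. Draw $J$ copies $(\sigma^h,T^h)$ of $(\sigma,T)$ that share the value of $u_i$ and are independent given it. They also share $Y_K$. Put

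$$
U^h=T^h\cup\{u_j(\sigma^h):j\notin K\},\qquad V^h=U^1\cup\dots\cup U^{h-1}.
$$

The chain rule gives $\sum_hI(Y_K;X_{U^h}|X_{V^h})\le H(Y_K)\le t$. Fix an $h$ whose term has expectation at most $t/J\le\tau/2$, and drop the superscript $h$. For each realization,

$$
\begin{aligned}
I(Y_K;Y_{K^c}|X_T)&\le I(Y_K;X_V|X_T)+I(Y_K;Y_{K^c}|X_{T\cup V})\\
&\le I(Y;X_V|X_T)+I(Y_K;X_U|X_V).
\end{aligned}
$$

Taking expectations gives $\Phi(T)-\Phi(T\cup V)>\tau/2$. We replace $T$ by $T\cup V$. Since $0\le\Phi\le t$, there are at most $J$ replacements.

It remains to track $z$. For $h'<h$, the set $U^{h'}$ is independent of $\sigma$ given $u_i$, so

$$
\Pr[v\in U^{h'}\mid\sigma]\le\Pr[v\in T\mid u_i]+\sum_{j\notin K}\Pr[u_j=v\mid u_i].
$$

The maximum of the right side over $v$ has expectation at most $z(T)+t\omega$. Hence $z(T\cup V)+t\omega\le J[z(T)+t\omega]$. At the end, $z(T)\le J^Jt\omega=\delta/(3r)$, which proves the claim. In particular,

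$$
\Pr[T\cap S\ne\varnothing]\le r\,z(T)\le\delta/3. \tag{B3}
$$

*Step 3: bounding $B_p$.* Let $\nu$ be the conditional law of $Y$ given $X_T$, and let $\tilde\nu$ be the product of its marginals. Since $i\in K_i$ and $\{i+1,\dots,t\}\subseteq K_i^c$,

$$
\mathbb E\,\mathbb E_{X_T}\mathrm{KL}(\nu\|\tilde\nu)=\sum_i\mathbb E\,I(Y_i;Y_{i+1},\dots,Y_t|X_T)\le\sum_iI_i(T)\le\delta^2/9. \tag{B4}
$$

Suppose that $T\cap S=\varnothing$. If $x-y=\sigma$, then $x_T=y_T$, and on the modes $u_1,\dots,u_t$ the strings $x$ and $y$ show fixed complementary patterns $s$ and $\bar s$. Group the terms of $B_p(\sigma)$ by the value of $x_T$, and apply Cauchy–Schwarz within each group. This gives

$$
B_p(\sigma)\le\mathbb E_{X_T}\sqrt{\nu(s)\nu(\bar s)}\le2^{-t}+\mathbb E_{X_T}\sqrt{\mathrm{KL}(\nu\|\tilde\nu)}.
$$

The second inequality uses Eq. (A1) on $\{0,1\}^t$, together with $\tilde\nu(s)\tilde\nu(\bar s)\le4^{-t}$ for a product distribution. Averaging, with Eqs. (B3) and (B4), yields $\beta\le\mathbb EB_p(\sigma)\le2^{-t}+2\delta/3<\beta$, a contradiction. ∎

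### 3. Decomposition into blocks

We now split the support repeatedly along cores, in the spirit of the delta-system method [18]. Lemma 7 limits the number of splits.

**Theorem 8.** *Let $t\ge2$ be an integer with $\beta>2^{-t}$. There is a constant $c=c(t,\beta)$ such that, for every $n$, $p$, and $r\ge2$, some random partition of the modes has the following property. For each heavy $\sigma$ with $|S|\le r$, the set $S$ is a union of fewer than $t$ blocks with probability at least $r^{-c}$.*

The uniform distribution shows that the hypothesis $\beta>2^{-t}$ cannot be weakened.

*Proof.* The case $\sigma=0$ is trivial. By the minimax theorem, it suffices to take an arbitrary random heavy $\sigma$ with $0<|S|\le r$, and to find one partition that works with probability at least $r^{-c}$ over $\sigma$.

Let $\Lambda=(4r+1)^{dt}$. For $\ell=t-1,\dots,1$, in this order, define

$$
\omega_\ell=\frac{r^{-c_0}}{8r}\prod_{j=\ell+1}^{t-1}\kappa_j,\qquad\kappa_\ell=\frac{(\omega_\ell/2)^d}{4t},\qquad\zeta_\ell=\frac{\kappa_\ell}{\Lambda r}.
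$$

Each is at least $r^{-O(1)}$, with a constant depending only on $t$ and $\beta$.

We proceed in stages $\ell=1,\dots,t-1$. At the start of stage $\ell$, the law of $\sigma$ has been conditioned on an event of probability at least $\kappa_1\cdots\kappa_{\ell-1}$. The support is a disjoint union of nonempty parts $A_1,\dots,A_\ell$, each a function of $\sigma$. Initially $A_1=S$. Each part is obtained by intersecting $S$ with at most $\ell-1$ cores or complements of cores. The cores depend on $\sigma$, but the choice of which ones to complement does not.

Every core $C$ that we use comes from Lemma 6 with $\omega\le1/(8r)$. If $|W|\le2r$, a union bound shows that $C\cap W=S'\cap W$ for the support $S'$ of some heavy vector. Lemma 5 therefore gives

$$
A_i\cap W\text{ takes at most }\Lambda\text{ values, for each fixed }W\text{ with }|W|\le2r. \tag{B5}
$$

Under the current law, call a value $A$ of $A_i$ *crowded* if it contains a mode $u$ with

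$$
\Pr[A_i=A]<\zeta_\ell\Pr[u\in A_i]. \tag{B6}
$$

*Case 1: with probability at least $1/2$, no part is crowded.* We construct the partition and stop. Give each possible pair $(i,A)$ an independent exponential clock of rate $\Pr[A_i=A]$. Keep $(i,A)$ if its clock rings first among all $(i,A')$ with $A'\cap A\ne\varnothing$. An uncrowded value is kept with probability

$$
\frac{\Pr[A_i=A]}{\Pr[A_i\cap A\ne\varnothing]}\ge\frac{\zeta_\ell}r,
$$

and these events are independent for different $i$.

Kept sets with the same $i$ are disjoint, so each kept pair intersects at most $tr$ others. Select each kept pair independently with probability $1/(2t^2r)$. Declare its set a block if it intersects no other selected pair. These blocks are disjoint, and we complete them to a partition with singletons.

Fix a $\sigma$ with no crowded part. All its parts are kept and selected with probability at least $[\zeta_\ell/(2t^2r^2)]^t$. At most $t^2r$ other kept pairs intersect them, and with probability at least $1/2$ none of these is selected. In that event $S$ is a union of $\ell<t$ blocks. Hence some fixed partition works, under the original law of $\sigma$, with probability at least

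$$
\tfrac14\,\kappa_1\cdots\kappa_{\ell-1}\left(\frac{\zeta_\ell}{2t^2r^2}\right)^t\ge r^{-c}.
$$

*Case 2: otherwise.* For some fixed $i$, the event $\mathcal E$ that $A_i$ is crowded has probability at least $1/(2t)$. On $\mathcal E$, let $u_*$ be the least mode of $A_i$ that satisfies Eq. (B6). For any map $\phi$ from modes to sets,

$$
\Pr[\mathcal E,\ A_i=\phi(u_*)]\le\sum_u\zeta_\ell\Pr[u\in A_i]\le\zeta_\ell r. \tag{B7}
$$

For each value $u$, apply Lemma 6 with $\omega=\omega_\ell$ to the law conditioned on $\mathcal E$ and $u_*=u$. This produces cores $C(u)$ and an event $\mathcal E'\subseteq\mathcal E$ with $\Pr[\mathcal E']\ge2\kappa_\ell$, such that

$$
\Pr[v\in S\triangle C(u)\mid\mathcal E',\,u_*=u]\le\omega_\ell\quad\text{for all }v. \tag{B8}
$$

Taking $v=u$ shows that $u\in C(u)$, so $A_i\cap C(u_*)$ is nonempty.

If $A_i\subseteq C(u_*)$, then by Eq. (B5) it is one of at most $\Lambda$ sets determined by $u_*$. By Eq. (B7), the part of $\mathcal E$ on which this happens has probability at most $\Lambda\zeta_\ell r=\kappa_\ell$. Thus $\mathcal E''=\mathcal E'\cap\{A_i\not\subseteq C(u_*)\}$ has probability at least $\Pr[\mathcal E']/2\ge\kappa_\ell$. Condition on $\mathcal E''$, and split $A_i$ into the nonempty parts $A_i\cap C(u_*)$ and $A_i\setminus C(u_*)$. This completes stage $\ell$. Since $|C(u)|\le2r$, Eq. (B8) implies that, for every map $\phi$ from modes to modes,

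$$
\Pr\big[\,S\setminus C(u_*)\text{ intersects }\phi(C(u_*))\ \big|\ \mathcal E''\big]\le4r\omega_\ell. \tag{B9}
$$

*Case 2 cannot occur at every stage.* If it did, we would end with $t$ nonempty parts. Let $u_j$ be the least mode of $A_j$. Any two parts were separated at some stage $\ell$. After possibly exchanging their labels, we have $u_i\in C(u_*)$ and $u_j\in S\setminus C(u_*)$ for the core of that stage. Accounting for the later conditioning, Eq. (B9) gives

$$
g(u_j|u_i)\le\frac{4r\omega_\ell}{\kappa_{\ell+1}\cdots\kappa_{t-1}}=\frac{r^{-c_0}}2
$$

under the final law. This contradicts Lemma 7, so Case 1 occurs at some stage. ∎

## C. The two-round protocol

We now prove the upper bounds. The first round is far too short to learn $p$, but Sec. C 1 shows that it can produce adequate substitutes. Section C 2 describes the second round, and Sec. C 3 derives Eqs. (3) and (5).

### 1. The first round

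The following is an approachability argument [19], with the multiplicative update of Ref. [20].

**Lemma 9.** *Let $\mathcal K_1,\dots,\mathcal K_L$ be nonempty compact convex sets of distributions on a finite set, and let $0<\alpha\le1$. From $M_1=\lceil9\alpha^{-2}\ln(20L)\rceil$ samples of an unknown $p$, one can produce distributions $q_1,\dots,q_{M_1}$ such that, with probability at least $0.99$,*

$$
\frac1{M_1}\sum_sd_{\rm TV}(q_s,\mathcal K_j)\le\alpha\quad\text{for every }j\text{ with }p\in\mathcal K_j.
$$

*Proof.* Put $\theta=\alpha/3$, and start with weights $w_j=1$. Before reading sample $s$, choose a saddle point $(q_s,\phi)$ of

$$
\sum_jw_j\Big(\min_{q'\in\mathcal K_j}\mathbb E_{q'}\phi_j-\mathbb E_q\phi_j\Big),
$$

minimizing over distributions $q$ and maximizing over $[0,1]$-valued functions $\phi_1,\dots,\phi_L$. One exists because the expression is continuous, linear in $q$, and concave in $\phi$.

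Let $G_{j,s}(x)=\phi_j(x)-\mathbb E_{q_s}\phi_j$. Comparing $q_s$ with point masses shows that $\sum_jw_jG_{j,s}(x)\le0$ for every $x$. By the optimality of $\phi_j$ and the minimax theorem, the $j$th bracket equals $d_{\rm TV}(q_s,\mathcal K_j)$. Therefore $\mathbb E_pG_{j,s}\ge d_{\rm TV}(q_s,\mathcal K_j)$ whenever $p\in\mathcal K_j$.

On reading $x_s$, multiply $w_j$ by $1+\theta G_{j,s}(x_s)$. The weights remain positive, and their sum never exceeds $L$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$
\frac1{M_1}\sum_sG_{j,s}(x_s)\le\theta+\frac{\ln L}{\theta M_1}\le2\theta.
$$

By the Azuma–Hoeffding inequality, the average of $\mathbb E_pG_{j,s}$ exceeds the left side by more than $\theta$ with probability at most $e^{-2\theta^2M_1}\le(20L)^{-2}$. A union bound over $j$ finishes the proof. ∎

### 2. The second round

A *pairing* is a collection of disjoint pairs of modes. It *covers* the element $(P,Q)$ if $S=P\triangle Q$ is a union of pairs and every mode of $P\cap Q$ is unpaired.

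Given a pairing, draw independent uniform bits $b_u$. For each pair $\{u,v\}$, measure $i\gamma_{2u+b_u}\gamma_{2v+b_v}$ and $i\gamma_{2u+1-b_u}\gamma_{2v+1-b_v}$. For each unpaired mode, measure its occupation. This is a Majorana matching measurement. From $a_u=(\gamma_{2u}+i\gamma_{2u+1})/2$, we obtain

$$
O_{P,Q}=\pm\,\mathbb E_b\Big[\prod_{u\in S}(-i\sigma_u)^{b_u}\gamma_{2u+b_u}\prod_{v\in P\cap Q}a_v^\dagger a_v\Big], \tag{C1}
$$

where the first product is in increasing order and the sign is known. If the pairing covers $(P,Q)$, the bracket is a known phase times a product of measured observables. Each covering shot thus gives an unbiased estimate of $D^P_Q$ of modulus at most 1.

**Proposition 10.** *Let $0<\beta<\varepsilon$. Suppose that every distribution $q$ on $\eta$-particle strings admits a random pairing that covers, with probability at least $\lambda$, each element of order at most $k$ whose transition is $\beta$-heavy for $q$. Then two rounds estimate all RDMs of order at most $k$ to error $\varepsilon$, using*

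$$
M=O\big(\big[(\varepsilon-\beta)^{-4}+\lambda^{-1}\varepsilon^{-2}\big]\,k\log n\big) \tag{C2}
$$

*copies.*

*Proof.* Let $\delta=\varepsilon-\beta$. There are at most $(n+1)^{2k}$ elements. For each of their transitions, let $\mathcal K_\sigma$ be the set of distributions $q$ on $\eta$-particle strings with $B_q(\sigma)\ge\varepsilon$. These sets are compact and convex. Apply Lemma 9 to the nonempty ones, with $\alpha=\delta^2/4$ and with occupation-number outcomes as samples. Assume that it succeeds.

If $B_p(\sigma)\ge\varepsilon$, then at least half of the $q_s$ lie within distance $\delta^2/2$ of $\mathcal K_\sigma$. By Eq. (A1), $\sigma$ is $\beta$-heavy for each of these. For each copy in the second round, choose $s$ uniformly and draw a pairing associated with $q_s$. Every element with $B_p(\sigma)\ge\varepsilon$ is then covered with probability at least $\lambda/2$.

The covering probabilities are known once the first round is over. For an element whose probability is below $\lambda/2$, output zero, which is accurate by Eq. (2). For every other element, average the estimates from the covering shots. Chernoff and Hoeffding bounds show that $O(\lambda^{-1}\varepsilon^{-2}k\log n)$ copies make all these averages accurate with probability at least $0.99$. ∎

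### 3. Sample complexity

*Proof of Eq. (3).* Take $t=2m+2$, so that $\varepsilon>2^{-t}$. Let $\beta=(\varepsilon+2^{-t})/2$ and $r=2k$. Given $q$, draw a pairing as follows.

1. Draw the partition of Theorem 8 for $q$.
2. Activate each block contained in $W_q$ independently with probability $1/(2k)$.
3. Pair the modes inside each active block, leaving one mode over if the block has odd size.
4. Pair the leftover modes by a uniformly random maximal matching.

Consider an element with a $\beta$-heavy transition. With probability at least $(2k)^{-c}$, its support is a union of at most $2m+1$ blocks, all contained in $W_q$. Given this, with probability at least $(2k)^{-t}/2$, these blocks are active and the at most $k$ blocks that meet $P\cap Q$ are not.

Because $|S|$ is even and at most $2k$, the number of odd blocks in $S$ is $2j$ for some $j\le\min\{k,m\}$. There are at most $|W_q|\le\eta/\beta^2$ leftover modes in all. Step 4 therefore produces any $j$ prescribed disjoint pairs with probability at least $(\beta^2/\eta)^j$. Proposition 10 now applies with

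$$
\lambda=\tfrac12(2k)^{-c-t}(\beta^2/\eta)^{\min\{k,m\}}.
$$

Since $2k\ge2$, all factors that depend only on $\varepsilon$ can be absorbed into $(2k)^{c_\varepsilon}$. ∎

*Proof of Theorem 2.* Given $q$, choose uniformly among its $\beta$-heavy transitions, including zero. Pair the modes of the chosen support, and no others. This covers every element with that transition. By Eq. (A2), we may bound the number $1/\lambda$ of heavy transitions by applying Lemma 5 to $W_q$.

With $L=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\beta=(\varepsilon+2^{-L-1})/2$, we get $1/\lambda=O_\varepsilon(\eta^L)$. With $\beta=\varepsilon/2$, we get $1/\lambda\le(9\eta/\varepsilon^2)^{\log_{5/4}(2/\varepsilon)}$. Both claims follow from Eq. (C2). ∎

## D. Lower bounds

We follow the likelihood-ratio approach of Ref. [12], which was applied to fermions in Refs. [9,10]. Our purpose is to cover the full range of $\varepsilon$ with explicit dependence on $k$. Section D 1 bounds the signal in one copy, and Sec. D 2 proves Eqs. (4) and (6).

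Let $N=\eta-k\ge2k$. It suffices to consider states of $N$ modes that commute with the particle number. Given such a state, measure its particle number $N'$. Then append $k$ filled modes, followed by $N$ modes of which the first $N-N'$ are filled, and leave all remaining modes empty. This channel uses $2N+k\le n$ modes and outputs an $\eta$-particle state. Any element of order $j\le k$ of the input equals an element of order $k$ of the output, obtained by adding $k-j$ of the always-filled modes to both $P$ and $Q$. Composing a protocol with this channel keeps it single-copy, and keeps it nonadaptive if it was so.

### 1. The signal in one copy

Bounds of the following order are known from the Lovász theta function [21,22]. We include a short proof that is uniform in the degree.

**Lemma 11.** *For every density operator $\varphi$ on $N$ modes and every $1\le j\le N$,*

$$
\sum_{|\boldsymbol\mu|=2j}\operatorname{tr}(\Gamma_{\boldsymbol\mu}\varphi)^2\le(eN/j)^j.
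$$

*Proof.* For real $y$, each $\gamma_\mu\otimes\gamma_\mu$ is a Hermitian unitary, so $\prod_{\mu=0}^{2N-1}(\mathbb 1+iy\,\gamma_\mu\otimes\gamma_\mu)$ has norm $(1+y^2)^N$. Expand its expectation in $\varphi\otimes\varphi$. Every product of distinct $\gamma_\mu$ is Hermitian or anti-Hermitian, so the terms of odd degree are purely imaginary. Taking the real part gives

$$
\sum_{l=0}^Ny^{2l}\sum_{|\boldsymbol\mu|=2l}\operatorname{tr}(\Gamma_{\boldsymbol\mu}\varphi)^2\le(1+y^2)^N.
$$

Keep the term $l=j$ and set $y^2=j/N$. ∎

For a set $S$ of $2j$ modes, let $P$ be its first $j$ modes and $Q$ the others. Put $O_S=O_{P,Q}$ and $G_S=O_S+O_S^\dagger$. Then $G_S$ is traceless and commutes with the particle number, and $G_S^2$ is a projector of rank $2^{N+1}4^{-j}$. Also $\operatorname{tr}(O_SG_S)=2^N4^{-j}$ and $\operatorname{tr}(O_SG_S^2)=0$.

By Eq. (C1), $O_S$ is an average of $4^j$ Majorana products with unimodular coefficients. Different sets $S$ involve different products. For uniformly random $S$, Jensen's inequality and Lemma 11 therefore give

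$$
\mathbb E_S\operatorname{tr}(G_S\varphi)^2\le\frac{4\cdot4^{-j}(eN/j)^j}{\binom N{2j}}\le4\Big(\frac{ej}N\Big)^j, \tag{D1}
$$

where we used $\binom N{2j}\ge(N/2j)^{2j}$.

For a nonzero measurement effect $E$, write $h_S(E)=\operatorname{tr}(G_SE)/\operatorname{tr}E\in[-1,1]$. Let $\mathbb E_0$ denote the average over outcomes when the state is $\mathbb 1/2^N$. Then $\mathbb E_0h_S=0$, and Eq. (D1) bounds $\mathbb E_Sh_S(E)^2$ for every $E$. Below, the protocol's random seed is included in its record, and relative entropies are computed conditionally on it.

### 2. Adaptive and nonadaptive protocols

*Proof of Eq. (4).* Fix $\theta\in(4^j\varepsilon,1)$, and let

$$
\rho_{S,\pm}=2^{-N}(\mathbb 1\pm\theta G_S).
$$

Then $\operatorname{tr}(O_S\rho_{S,\pm})=\pm\theta4^{-j}$, which exceeds $\varepsilon$ in modulus. For every $S$, a successful protocol determines the sign. The laws $\mathbb P_{S,\pm}$ of its record thus have total variation distance at least $1/3$. Let $\mathbb P_0$ be the law for the maximally mixed state. The triangle and Pinsker inequalities give

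$$
\tfrac19\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{S,+})+\mathrm{KL}(\mathbb P_0\|\mathbb P_{S,-}).
$$

Given any history, the likelihood ratio of the next outcome is $1\pm\theta h_S$. Since $-\ln(1+y)\le-y+y^2/(1+y)$, this outcome contributes at most $\mathbb E_0h_S^2/(1-\theta)$ to either relative entropy. Under $\mathbb P_0$, the law of the history does not depend on $S$. The chain rule and Eq. (D1) therefore yield

$$
\frac19\le\frac{8M}{1-\theta}\Big(\frac{ej}N\Big)^j.
$$

Letting $\theta$ decrease to $4^j\varepsilon$ proves Eq. (4).

If $\varepsilon$ is not a power of $1/4$ and $m\ge1$, then $\varepsilon<4^{-m}$. We may then take $j=\min\{k,m\}$, which gives $M=\Omega_\varepsilon(\eta^{\min\{k,m\}})$. If $m=0$, the exponent is zero and at least one copy is plainly needed. This completes the proof of Theorem 1. ∎

*Proof of Theorem 3.* Take $j=k$ and $\theta\in(2\varepsilon,1)$, and let

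$$
\rho_{S,\pm}=(1-\theta)\frac{\mathbb 1}{2^N}+\theta\,\frac{4^k}{2^{N+1}}\,(G_S^2\pm G_S).
$$

These are states, and $\operatorname{tr}(O_S\rho_{S,\pm})=\pm\theta/2$. As before, a successful protocol determines the sign, so $\mathrm{KL}(\mathbb P_{S,+}\|\mathbb P_{S,-})\ge2/9$ for every $S$.

The two probabilities of an outcome $E$ differ by $\theta4^kh_S(E)\operatorname{tr}(E)/2^N$, and each is at least $(1-\theta)\operatorname{tr}(E)/2^N$. Bounding relative entropy by the $\chi^2$ divergence, one measurement contributes at most $16^k\,\mathbb E_0h_S^2/(1-\theta)$. Because the protocol is nonadaptive, the measurements do not depend on $S$ through earlier outcomes. We may therefore sum these contributions and average each over $S$ with Eq. (D1):

$$
\frac29\le\frac{4M}{1-\theta}\Big(\frac{16ek}N\Big)^k.
$$

Letting $\theta$ decrease to $2\varepsilon$ gives Eq. (6). ∎
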